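# How Short Can the FT-QNN Analysis Be? T Cost and Convergence from Two Elementary Lemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum neural network (QNN) trained on fault-tolerant (FT) hardware must compile every rotation to finite precision. The FT-QNN paper (Anonymous, 2026) determines what that precision costs. Its main result has two parts: a T-cost theorem, in which mixed synthesis halves the leading term, and a convergence theorem for SGD, momentum, and Adam. We reprove both at full strength from two short lemmas. The first shows, by the intermediate value theorem, that redrawing the circuit at every shot is statistically identical to running one fixed circuit. The second applies the smoothness inequality to both neighbors of each iterate and lets the optimizer coast to rest. It covers all three optimizers at once, with no auxiliary sequence. The shorter proofs also give slightly more: per-shot synthesis needs no variance cap, and the $O(\eta)$ term in the Adam bound becomes $O(\eta/T)$.

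## 1 Introduction

On FT hardware, a generic rotation at tolerance $\epsilon$ costs $\Theta(\log(1/\epsilon))$ T gates, and training pays this price in every circuit it runs. The FT-QNN paper, which we call *the source*, ties the tolerance to a stationarity target $\Delta$. Its Theorem 1 gives the T cost of keeping the gradient error within budget near that target. Its Theorem 2 shows that training within budget reaches the target.

Most of the work behind Theorem 1 concerns the gradient estimator. The source uses a third-order expansion, a covariance expansion, and a term-by-term comparison of two variance polynomials. **RQ1**: How little must one know about the estimator to obtain the T-cost theorem?

Theorem 2 is proved first for SGD, then for momentum through an auxiliary sequence, and then for Adam through a perturbed version of that sequence. **RQ2**: Can one inequality on the actual iterates give all three bounds with the same constants?

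Our contributions answer these questions.

1. **From the estimator to T cost.** Lemma 1 bounds the bias and variance of every synthesis policy using a linear approximation and the intermediate value theorem. Theorem 1 follows by taking logarithms.
2. **From error budgets to stationarity.** Lemma 2 is a deterministic inequality that holds for arbitrary gradient inputs. Theorem 2 follows by taking its expectation.

No lemma of the source is used.

## 2 Related Work

**A. Mixed synthesis and resampling:** The logarithmic cost model comes from Ross & Selinger (2016). Quadratic error suppression by mixing is due to Hastings (2017) and Campbell (2017). The source transfers it to gradients by Taylor expansion, and remarks that centering alone controls the bias. Our bias estimate is a trimmed version of that argument. It is known that a freshly randomized shot samples the averaged output distribution (Beale & Wallman, 2023), and that redrawing lowers variance (Cruise et al., 2020). We add that, for binary outcomes, one admissible fixed error reproduces this distribution exactly.

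**B. Biased gradients and momentum:** Our expectation step is that of Ajalloeian & Stich (2020), in the weighted norm used by the source. Momentum is commonly analyzed through the extrapolated point $\theta_t+\frac{\beta}{1-\beta}(\theta_t-\theta_{t-1})$ (Ghadimi et al., 2015; Yang et al., 2016; Liu et al., 2020), as in the source. Another route unrolls the moving average (Défossez et al., 2020).

The closest argument to ours is that of Alacaoglu et al. (2020). They avoid the extrapolated point by solving the momentum recursion for the gradient, and we use the same identity. Their nonconvex result concerns AMSGrad with bounded gradients, so it does not give the momentum case of Theorem 2. Comparing with the previous iterate also appears in Ghadimi et al. (2015), where convexity supplies an inequality in the opposite direction.

**Positioning:** The model, the tolerance laws, and both theorems belong to the source. Our contributions are the fixed-error reduction and the two-neighbor argument with coasting. Table 1 shows what they replace.

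Table 1: The two routes. Equation numbers refer to the source.

| Task | Source | This paper |
|---|---|---|
| Bias and fixed-query variance | Third-order and covariance expansions, (30)–(46) | One linear approximation |
| Per-shot variance | Polynomial comparison and a reference variance, (16)–(28) | Intermediate value theorem |
| Convergence | Three descent arguments and an auxiliary sequence, (72)–(103) | One inequality and its expectation |

## 3 Setting

**QNN training:** The loss is $L(\theta)=\frac1n\sum_{i=1}^n(f_\theta(x_i)-y_i)^2$. Here $f_\theta(x)$ is the mean of a $\pm1$ measurement, and each parameter enters one Pauli rotation. Example $i$ has a base query $(i,0)$ at $\theta$ and shifted queries $(i,k,\pm)$ at $\theta\pm\frac\pi2e_k$. Each query $q$ is compiled separately, and $\hat F_q$ is the average of its $S$ shots. A uniformly sampled batch $I$ of size $B$ gives the estimator

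$$\hat g_k=\frac1B\sum_{i\in I}(\hat F_{i,0}-y_i)(\hat F_{i,k,+}-\hat F_{i,k,-}).\tag{1}$$

**Synthesis error:** Rotation instance $j$ is compiled to operator distance $\delta_j\le\epsilon\le\epsilon_{\rm loc}$, up to phase. Write its error unitary as $\exp[-\frac i2a_j\cdot(X,Y,Z)]$ with $a_j\in\mathbb R^3$ and $\|a_j\|\le\pi$. Its eigenvalues are $e^{\pm i\|a_j\|/2}$, and the phase minimizing the larger distance to them is $1$. Thus $\delta_j=2\sin(\|a_j\|/4)$, which gives

$$2\delta_j\le\|a_j\|\le c_a\delta_j,\qquad c_a=\pi/\sqrt2.\tag{2}$$

Let $a$ collect the errors of all queries, and let $\mathcal B=\{a:\max_j\|a_j\|\le c_a\epsilon_{\rm loc}\}$. For fixed $a$, the mean $F_q$ of query $q$ depends only on $\theta$ and on that query's own block of $a$. Different queries have independent shots, so $\hat g$ has mean

$$\bar G_k(\theta,a)=\frac1n\sum_{i=1}^n(F_{i,0}-y_i)(F_{i,k,+}-F_{i,k,-}).\tag{3}$$

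The parameter-shift rule $\partial_kf_\theta=\frac12(f_{\theta+\pi e_k/2}-f_{\theta-\pi e_k/2})$ (Mitarai et al., 2018) gives $\bar G(\theta,0)=\nabla L(\theta)$. Write $\operatorname{Var}\hat g=\mathbb E\|\hat g-\mathbb E\hat g\|^2$. As in the source, $\sigma^2$ bounds the shot and batch variance of $\hat g$ for every $\theta$ and **every** fixed $a\in\mathcal B$.

**Optimizers:** We study the recursion

$$m_t=\beta m_{t-1}+(1-\beta)\hat g_t,\qquad\theta_{t+1}=\theta_t-\eta P_tm_t,\tag{4}$$

with $0\le\beta<1$ and $\eta>0$. Momentum has $P_t=I$, and SGD also has $\beta=0$. The source's Adam has $P_t=\operatorname{diag}(1/(\sqrt{v_{t-1}}+\varepsilon_0))$, where $v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2$ coordinatewise. Both buffers are zero when training begins.

Put $g_t=\nabla L(\theta_t)$ and $D=L(\theta_0)-\inf L<\infty$. The loss is $\ell$-smooth, so

$$L(y)\le L(x)+\langle\nabla L(x),y-x\rangle+\tfrac\ell2\|y-x\|^2.\tag{5}$$

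## 4 Theoretical Analysis

### A. Gradient response *(supports RQ1)*

Deterministic synthesis fixes $a$. Mixed synthesis draws it at random, either once per query (fixed-query, FQ) or afresh for each shot (per-shot, PS).

***Assumption* 1** (Centered draws)**.** *Every mixed candidate meets the tolerance $\epsilon$, and $\mathbb Ea_j=0$. The draws are independent of one another and of the batch and measurement randomness.*

***Lemma* 1** (Bias and variance)**.** *There are $\Lambda_1,\Lambda_2,\Lambda_v>0$ such that the following bounds hold for all $\theta$ and $\epsilon\le\epsilon_{\rm loc}$, where $b^{\rm syn}=\mathbb E\hat g-\nabla L(\theta)$:*

$$\begin{array}{lll}
\text{deterministic:}&\|b^{\rm syn}\|\le\Lambda_1\epsilon,&\operatorname{Var}\hat g\le\sigma^2;\\
\text{FQ:}&\|b^{\rm syn}\|\le\Lambda_2\epsilon^2,&\operatorname{Var}\hat g\le\sigma^2+\Lambda_v\epsilon^2;\\
\text{PS:}&\|b^{\rm syn}\|\le\Lambda_2\epsilon^2,&\operatorname{Var}\hat g\le\sigma^2.
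\end{array}$$

*(Proof: Appendix A.1.)*

Everything below holds for any constants with these properties, including the source's.

### B. Error budgets and tolerances *(supports RQ1 and RQ2)*

Let $\mathcal F_t$ be the history before update $t$. Write $\hat g_t=g_t+b_t+\xi_t$ with $b_t=\mathbb E[\hat g_t\mid\mathcal F_t]-g_t$. Fix $\rho,\phi>0$ and $\lambda,\mu\ge0$. Set $g_\Delta=\phi\Delta$, $s_t=\max\{\|g_t\|,g_\Delta\}$, and $V_t=\lambda\sigma^2+\mu s_t^2$. The budgets are

$$\|b_t\|\le\rho s_t,\qquad\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2+V_t.\tag{6}$$

In the source's model, other FT errors enter only through a bound $\|b_t-b_t^{\rm syn}\|\le\nu_t<\rho s_t$. Substituting into Lemma 1 shows that (6) holds at the tolerances

$$\epsilon_t^{\rm det}=\min\Big\{\epsilon_{\rm loc},\frac{\rho s_t-\nu_t}{\Lambda_1}\Big\},\qquad
\epsilon_t^{\rm mix}=\min\Big\{\epsilon_{\rm loc},\sqrt{\frac{\rho s_t-\nu_t}{\Lambda_2}},\sqrt{\frac{V_t}{\chi_S\Lambda_v}}\Big\},\tag{7}$$

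where $\chi_S=1$ for FQ and $\chi_S=1/S$ for PS. The mixed schedule is *bias-limited* when its second entry is the minimum.

Deterministic synthesis meets (6) with $\lambda=\mu=0$. By Lemma 1, so does PS, even when the third entry is deleted.

### C. T cost *(answers RQ1)*

***Assumption* 2** (Cost model and generic angles)**.** *For $m\in\{{\rm det},{\rm mix}\}$, the expected T count per rotation is at most $\kappa_m\log_{10}(1/\epsilon)+\beta_m$. A set $\mathcal G$, comprising a positive fraction of the rotations, is generic: approximating one of them to distance $\delta$ takes at least $\kappa_-\log_{10}(1/\delta)-c_0$ T gates. Deterministic synthesis satisfies $\|b^{\rm syn}\|\ge\gamma\max_{j\in\mathcal G}\|a_j\|$ for some $\gamma>0$.*

These are the source's hypotheses. Write $\mathsf L=\log_{10}(1/\Delta)$.

***Theorem* 1** (T cost; Theorem 1 of the source)**.** *Let Assumptions 1 and 2 hold, with $\sup_t\nu_t\le\frac12\rho\phi\Delta$. Consider an update at which $s_t=\phi\Delta$ and $\epsilon_{\rm loc}$ is not binding.*

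*(a) Every deterministic schedule within the bias budget spends at least $\kappa_-\mathsf L-O(1)$ T gates on each generic rotation.*

*(b) The deterministic schedule (7) spends at most $\kappa_{\rm det}\mathsf L+O(1)$ per rotation.*

*(c) If the mixed schedule (7) is bias-limited, then $\epsilon_t^{\rm mix}=\Theta(\sqrt\Delta)$. Its expected cost per generic rotation lies between $\frac12\kappa_-\mathsf L-O(1)$ and $\frac12\kappa_{\rm mix}\mathsf L+O(1)$.*

*(Proof: Appendix A.2.)*

### D. Stationarity *(answers RQ2)*

Let each $P_t$ be diagonal with entries in $[p_{\min},p_{\max}]\subset(0,\infty)$. For SGD and momentum, take $p_{\min}=p_{\max}=1$. Write $\langle x,y\rangle_t=\langle x,P_ty\rangle$, with norm $\|\cdot\|_t$, and set

$$\kappa=\frac{p_{\max}}{p_{\min}},\qquad\omega=\frac\beta{1-\beta},\qquad\ell_\beta=\ell\,\frac{1+\beta}{1-\beta},\qquad h=\eta\ell p_{\max}(1+\beta)(1+\kappa\omega).$$

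***Lemma* 2** (Pathwise descent)**.** *For arbitrary vectors $m_{-1},\hat g_0,\dots,\hat g_{T-1}$, the recursion (4) satisfies*

$$\sum_{t<T}\Big(\langle g_t,\hat g_t\rangle_t-\frac h2\|\hat g_t\|_t^2\Big)\le\frac D\eta+R,\tag{8}$$

*where, with the convention $P_{-1}=0$,*

$$R=\omega\sum_{t<T}\langle g_t,(P_{t-1}-P_t)m_{t-1}\rangle+\tfrac12\eta\omega\ell_\beta p_{\max}^2\|m_{-1}\|^2.\tag{9}$$

*In particular, $R=0$ for SGD and momentum (Proof: Appendix A.3).*

Write $A_T=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2$. In the minima below, entries with a zero denominator are omitted.

***Theorem* 2** (Convergence; Theorem 2 of the source)**.** *Let $\rho\le1/\sqrt2$, and let (6) hold at every update.*

*(a) For SGD with $\eta\le\min\{1/\ell,\rho^2/(2\ell\mu)\}$ and any $T\ge1$,*

$$A_T\le\frac{4D}{(1-\rho^2)\eta T}+\frac{3\rho^2g_\Delta^2}{1-\rho^2}+\frac{2\ell\eta(1+\lambda)\sigma^2}{1-\rho^2}.\tag{10}$$

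*(b) For $D>0$, choose $\phi=\sqrt{(1-\rho^2)/8}/\rho$ and*

$$\eta=\min\Big\{\frac1\ell,\frac{\rho^2}{2\ell\mu},\frac{(1-\rho^2)\Delta^2}{16\ell(1+\lambda)\sigma^2}\Big\},\qquad T=\Big\lceil\frac{8D}{(1-\rho^2)\eta\Delta^2}\Big\rceil.$$

*Then $\mathbb E\|\nabla L(\theta_\tau)\|^2\le\Delta^2$ for an independent uniform $\tau\in\{0,\dots,T-1\}$. If $\sigma>0$, the horizons satisfy $T_{\rm det}/T_{\rm mix}\to1/(1+\lambda)$ as $\Delta\to0$, where $T_{\rm det}$ uses $\lambda=\mu=0$.*

*(c) For momentum, (a) and (b) hold with $\ell_\beta$ in place of $\ell$.*

*(d) For Adam, let the bounds on $P_t$ hold from update $t_0$ onward. Renumber that update as $0$ and condition on its history. Suppose that $c_\kappa=1-\kappa\rho^2\ge\frac12$, and that $\|g_t\|,\|\hat g_t\|\le G$ and $\|\hat g_t\|_\infty\le G_\infty$ throughout training. Put $\ell_A=2\ell(1+\kappa\omega)$ and $C_A=4\kappa p_{\max}\omega G^2G_\infty/c_\kappa$. If $\eta\le\min\{1/(\ell_Ap_{\max}),\rho^2/(2\ell_Ap_{\max}\mu)\}$, then*

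$$A_T\le\frac{4D}{c_\kappa p_{\min}\eta T}+\frac{3\kappa\rho^2g_\Delta^2}{c_\kappa}+\frac{2\ell_A\eta\kappa p_{\max}(1+\lambda)\sigma^2}{c_\kappa}+C_A\sqrt{1-\beta_2}+O(\eta/T).\tag{11}$$

*The last term is absent if the momentum entering update $t_0$ is zero.*

*(Proof: Appendix A.4.)*

The source states (11) with $O(\eta)$, and its proof starts from zero momentum. We also cover momentum carried over from before $t_0$. Since PS allows $\lambda=\mu=0$, part (b) certifies the same horizon for PS as for deterministic synthesis.

## 5 Limitations and Conclusion

**Limitations:** We inherit the source's model, including its oracle for $\|g_t\|$, Assumption 2, and its form of Adam, which has a lagged scaling and no bias correction. We do not rederive its leading-order formulas for the bias and covariance, since neither theorem needs them. Our explicit choice $\Lambda_v=\Lambda_1^2$ can exceed the source's, although both theorems hold with either choice. The final arithmetic in Theorem 1 is the source's. For SGD alone, our convergence proof reduces to the standard one.

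**Conclusion:** The T-cost theorem needs only that the mean gradient is smooth in the synthesis error and that binary outcomes are determined by their means. The convergence theorem needs only one pathwise inequality, in which SGD, momentum, and Adam differ through the values of $h$ and $R$.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 1

**Question (RQ1).** Which facts about the estimator are needed?

**Answer.** A linear approximation handles fixed and FQ errors, and PS reduces to a fixed error.

*Proof.* The map $\bar G$ is built from sums and products of entries of matrix exponentials. It is therefore smooth, and it is periodic in $\theta$. Its first two derivatives in $a$ are thus bounded on the compact convex set $\mathcal B$, uniformly in $\theta$. By Taylor's theorem, there are $\Lambda_1,\Lambda_2>0$ such that, suppressing $\theta$,

$$\|\bar G(a)-\bar G(0)\|\le\Lambda_1\epsilon,\qquad\|\bar G(a)-\bar G(0)-\bar G'(0)a\|\le\Lambda_2\epsilon^2\tag{12}$$

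whenever $\max_j\|a_j\|\le c_a\epsilon$. By (2), this covers every compilation at tolerance $\epsilon$.

*Deterministic.* Use the first bound in (12) and the definition of $\sigma^2$.

*Fixed-query.* Since $\mathbb Ea=0$, averaging the second bound gives $\|\mathbb E\bar G(a)-\bar G(0)\|\le\Lambda_2\epsilon^2$. By the law of total variance and the first bound,

$$\operatorname{Var}\hat g\le\sigma^2+\operatorname{Var}\bar G(a)\le\sigma^2+\mathbb E\|\bar G(a)-\bar G(0)\|^2\le\sigma^2+\Lambda_1^2\epsilon^2.$$

So $\Lambda_v=\Lambda_1^2$ works.

*Per-shot.* The shots of query $q$ are independent $\pm1$ variables with mean $\mathbb EF_q(a)$. The function $F_q$ is continuous on the compact convex set $\mathcal B$, so it takes this mean value somewhere in $\mathcal B$. Different queries depend on disjoint blocks of $a$, and $\mathcal B$ is a product over these blocks. Hence a single $a^*\in\mathcal B$ satisfies

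$$F_q(a^*)=\mathbb EF_q(a)\quad\text{for every }q.$$

The law of a $\pm1$ variable is determined by its mean. The PS estimator therefore has the same law as the estimator with fixed error $a^*$, and its variance is at most $\sigma^2$. Its mean is $\bar G(a^*)$, which equals $\mathbb E\bar G(a)$ because the two factors of each product in (3) are independent. Its bias is thus the FQ bias. □

### A.2 Proof of Theorem 1

*Proof.* (a) For $j\in\mathcal G$, inequality (2), Assumption 2, and the bias budget give

$$2\gamma\delta_j\le\gamma\|a_j\|\le\|b_t^{\rm syn}\|\le\|b_t\|+\nu_t\le\tfrac32\rho\phi\Delta.$$

So $\log_{10}(1/\delta_j)\ge\mathsf L-O(1)$, and the generic-angle bound applies.

(b), (c) Take $k=1$ for deterministic synthesis and $k=2$ for mixed synthesis. The tolerance satisfies

$$\Lambda_k\epsilon^k=\rho\phi\Delta-\nu_t\in\big[\tfrac12\rho\phi\Delta,\ \rho\phi\Delta\big],\qquad\text{so}\qquad\log_{10}(1/\epsilon)=\mathsf L/k+O(1).$$

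The cost model now gives both upper bounds. Each mixed candidate for a generic rotation lies within $\epsilon$ of it, so it has at least $\frac12\kappa_-\mathsf L-O(1)$ T gates. The same holds for the average over candidates. □

### A.3 Proof of Lemma 2

**Question (RQ2).** How can momentum be handled on the actual iterates?

**Answer.** The gradient input is a combination of the next step and the previous step. Smoothness at $\theta_t$ controls both.

*Proof.* **Step 1: coast to rest.** For the proof only, continue (4) with $\hat g_t=0$ and $P_t=P_{T-1}$ for $t\ge T$, and put $\theta_{-1}=\theta_0$. The steps $u_t=\theta_t-\theta_{t+1}=\eta P_tm_t$ start from $u_{-1}=0$ and eventually decay geometrically. Hence $L_t=L(\theta_t)$ has a limit $L_\infty\ge\inf L$.

**Step 2: use both neighbors.** Apply (5) at $x=\theta_t$, first with $y=\theta_{t+1}$ and then with $y=\theta_{t-1}$:

$$\langle g_t,u_t\rangle\le L_t-L_{t+1}+\tfrac\ell2\|u_t\|^2,\qquad-\langle g_t,u_{t-1}\rangle\le L_t-L_{t-1}+\tfrac\ell2\|u_{t-1}\|^2.$$

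Add these with weights $1+\omega$ and $\omega$, and sum over $t\ge0$. The losses telescope to $L_0-L_\infty\le D$. Since $(1+2\omega)\ell=\ell_\beta$,

$$\sum_{t\ge0}\langle g_t,(1+\omega)u_t-\omega u_{t-1}\rangle\le D+\frac{\ell_\beta\eta^2}2\sum_{t\ge0}\|P_tm_t\|^2.\tag{13}$$

The momentum recursion reads $(1+\omega)m_t=\hat g_t+\omega m_{t-1}$. Therefore

$$(1+\omega)u_t-\omega u_{t-1}=\eta P_t\hat g_t+\eta\omega(P_t-P_{t-1})m_{t-1},\tag{14}$$

which vanishes for $t\ge T$.

**Step 3: bound the steps.** Convexity gives $\|m_t\|^2\le\beta\|m_{t-1}\|^2+(1-\beta)\|\hat g_t\|^2$. Summing over $t\ge0$ and rearranging,

$$\sum_t\|m_{t-1}\|^2\le\sum_t\|\hat g_t\|^2+\frac{\|m_{-1}\|^2}{1-\beta}.$$

Use convexity again, together with $\|P_tx\|^2\le p_{\max}\|x\|_t^2$ and $p_{\max}\|x\|^2\le\kappa\|x\|_t^2$:

$$\begin{aligned}\sum_t\|P_tm_t\|^2&\le(1-\beta)\sum_t\|P_t\hat g_t\|^2+\beta p_{\max}^2\sum_t\|m_{t-1}\|^2\\&\le p_{\max}(1-\beta+\kappa\beta)\sum_t\|\hat g_t\|_t^2+\omega p_{\max}^2\|m_{-1}\|^2.\end{aligned}$$

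Insert this and (14) into (13), and divide by $\eta$. Since $\eta\ell_\beta p_{\max}(1-\beta+\kappa\beta)=h$, the result is (8). □

### A.4 Proof of Theorem 2

*Proof.* For SGD, momentum, and Adam, the constant $h$ equals $\eta\ell$, $\eta\ell_\beta$, and $\frac{1+\beta}2\eta\ell_Ap_{\max}$, respectively. In all three cases, the hypotheses give

$$h\le1,\qquad h\mu\le\rho^2/2,\qquad\kappa\rho^2\le c_\kappa=1-\kappa\rho^2.$$

Thus $r=\kappa(\rho^2+h\mu)$ satisfies $r\le\frac32\kappa\rho^2$ and $1-r\ge c_\kappa/2$.

**Step 1: take the expectation of (8).** All second moments are finite, by induction from (6) and smoothness. The quantities $P_t$, $g_t$, and $b_t$ are $\mathcal F_t$-measurable. Using $h\le1$, the identity $2\langle g,g+b\rangle_t-\|g+b\|_t^2=\|g\|_t^2-\|b\|_t^2$, and then (6),

$$\begin{aligned}\mathbb E\big[2\langle g_t,\hat g_t\rangle_t-h\|\hat g_t\|_t^2\mid\mathcal F_t\big]&\ge\|g_t\|_t^2-\|b_t\|_t^2-h\,\mathbb E[\|\xi_t\|_t^2\mid\mathcal F_t]\\&\ge p_{\min}\big(\|g_t\|^2-rs_t^2-\kappa h(1+\lambda)\sigma^2\big).\end{aligned}$$

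Since $s_t^2\le\|g_t\|^2+g_\Delta^2$, Lemma 2 yields

$$A_T\le\frac{2(D+\eta\,\mathbb ER)}{(1-r)p_{\min}\eta T}+\frac{3\kappa\rho^2g_\Delta^2}{c_\kappa}+\frac{2\kappa h(1+\lambda)\sigma^2}{c_\kappa}.\tag{15}$$

**Step 2: SGD and momentum.** Here $R=0$ and $\kappa=p_{\min}=1$. So (15) and $1-r\ge c_\kappa/2$ give (10), with $\ell$ or $\ell_\beta$ as appropriate.

The choices in (b) bound the three terms of (10) by $\Delta^2/2$, $3\Delta^2/8$, and $\Delta^2/8$. Hence $\mathbb E\|\nabla L(\theta_\tau)\|^2=A_T\le\Delta^2$. For $\sigma>0$ and small $\Delta$, the third entry determines $\eta$. Then $T\sim C(1+\lambda)\Delta^{-4}$ with $C$ independent of $\lambda$ and $\mu$, which gives the horizon ratio. This proves (a)–(c).

**Step 3: Adam.** The buffers are moving averages, so $\|m_t\|\le G$ and $0\le v_{t,i}\le G_\infty^2$. Thus $|v_{t,i}-v_{t-1,i}|\le(1-\beta_2)G_\infty^2$. For $t\ge1$, the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ gives

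$$|P_{t,ii}-P_{t-1,ii}|=P_{t,ii}P_{t-1,ii}\big|\sqrt{v_{t-1,i}}-\sqrt{v_{t-2,i}}\big|\le p_{\max}^2G_\infty\sqrt{1-\beta_2}.$$

The terms of (9) with $t\ge1$ therefore total at most $T\omega G^2p_{\max}^2G_\infty\sqrt{1-\beta_2}$. They contribute at most $C_A\sqrt{1-\beta_2}$ to (15). If $m_{-1}=0$, the other terms of $R$ vanish, and (11) holds without its last term.

**Step 4: momentum carried over from before $t_0$.** Put $w=-\eta\omega P_0m_{-1}$ and $\alpha=(1-\beta)/2$. The $t=0$ term of $\eta R$ is $\langle g_0,w\rangle$. Inequality (5) with $x=\theta_0$ and $y=\theta_0-w/\alpha$ gives

$$\langle g_0,w\rangle\le\alpha D+\frac{\ell\|w\|^2}{2\alpha}.$$

So the two terms of $\eta R$ containing $m_{-1}$ total at most $\alpha D+K\eta^2$, where

$$K=\omega p_{\max}^2G^2\Big(\frac{\ell\omega}{1-\beta}+\frac{\ell_\beta}2\Big).$$

Adam's step-size condition gives $h\mu\le(1+\beta)\rho^2/4$. Hence

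$$1-r=c_\kappa-\kappa h\mu\ge c_\kappa-\tfrac{1+\beta}4c_\kappa=(1+\alpha)\frac{c_\kappa}2.$$

The factor $1+\alpha$ cancels against $D+\alpha D$ in (15), so the first term of (11) is unchanged. What remains is at most $4K\eta/(c_\kappa p_{\min}T)$, which is the $O(\eta/T)$ term. This proves (d). □
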